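\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{obs}{Observation}[section]

\newcommand{\ind}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Swap}{\mathrm{Swap}}

\title{Near-Optimal Swap Regret from One Subgradient per Round}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simple algorithm for online convex optimization on an interval that has low swap regret against an adaptive adversary, while observing only one subgradient per round, at the point it played. For Lipschitz losses its swap regret is $O(\sqrt{T\log T})$, and a round takes $O(\log T)$ time. Known methods for this feedback stop at $T^{2/3}$, and the best known bound for a learner who sees every loss function in full was $O(\sqrt{T}\log T)$. The guarantee extends to intersecting groups and to classes of benchmark predictors, and for large classes we show that it is optimal up to a constant. We also show that a learner who observes loss values instead of subgradients suffers swap regret $\Omega(T^{27/52})$. The algorithm, NSC (Nested Sign Changes), applies the sign-change rule of multivalid conformal prediction at every scale of a binary search.
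\end{abstract}

\section{Introduction}
Consider a learner who must repeatedly choose a number $q_t\in[0,1]$, and who finds out only the slope of her loss at the number she chose. A retailer who stocks $q_t$ units sees whether they sold out. A forecaster who issues a prediction set with threshold $q_t$ may hear only whether it covered the label. A player in a game may know only her marginal cost. In each case the loss $\ell_t$ is convex, and the feedback is a subgradient of $\ell_t$ at $q_t$. We would like the learner to have low \emph{swap regret}: in hindsight, she should gain little by replacing each value she played with another value of her choice.

For external regret, a subgradient is as useful as the whole loss function, because each loss can be replaced by its tangent line \citep{zinkevich}. For swap regret this reduction fails, as \citet{hsw} point out.\footnote{The linearized problem is polynomially harder. Take $\ell_t(q)=(q-s_t)^2/2$ with $s_t\in\{1/3,2/3\}$. The swap regret on the tangent lines is at least $\frac13\sum_q|\sum_{t:q_t=q}(q-s_t)|$. After rescaling, this is the $\ell_1$ calibration error, which an adversary can force to be $\Omega(T^{0.54389})$ \citep{dagan}.} They obtain swap regret $O(\sqrt T\log T)$ for a learner who is shown all of $\ell_t$. With subgradient feedback, the available approach is to calibrate the observed slopes over $m$ buckets, which leads to bounds of order $\sqrt{mT}+T/m$, and hence $T^{2/3}$ at best. To our knowledge it has remained open whether a rate near $\sqrt T$ is possible with this feedback. We show that it is. Our results are as follows.

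\paragraph{Near-Optimal Rates from One Subgradient:}
Against any adaptively chosen sequence of convex $1$-Lipschitz losses, our algorithm has expected swap regret $O(\sqrt{T\log T})$, and swap regret $O(\sqrt{T\log(T/\beta)})$ with probability $1-\beta$. The losses need not be smooth, and the subgradients may be noisy. These bounds are new even under full information, where \citet{hsw} obtain $O(\sqrt T\log T)$ and, for $\beta\le1/T$, $O(\sqrt{T\log T\log(1/\beta)})$.

\paragraph{Groups and Benchmarks, with a Matching Lower Bound:}
Suppose that each round comes with features $x_t$. Given a collection $\cG$ of possibly intersecting groups and a class $\cH$ of predictors, we allow each played value to be replaced, on a group of its own, by a predictor of its own. The regret becomes $O(\sqrt{T\log T\log N})$, where $N=|\cG|(|\cH|+4)$. With a single group and $T\le|\cH|\le e^{\sqrt T}$, we prove a matching lower bound that holds under full information. In that range the minimax rate is therefore $\Theta(\sqrt{T\log T\log|\cH|})$, and seeing the whole loss function helps by at most a constant factor.

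\paragraph{Logarithmic Time per Round:}
A round consists of a binary search and one pass back along the search path. It takes $O(N\log T)$ arithmetic operations, which is $O(\log T)$ for ordinary swap regret. There is no linear program or fixed point to compute.

\paragraph{Loss Values Are Not Enough:}
If the learner observes $\ell_t(q_t)$ instead of a subgradient, then an adversary can force swap regret $\Omega(T^{27/52})$. External regret remains $\tilde O(\sqrt T)$ with this feedback \citep{bdkp,ble}. So in one dimension, swap regret separates two feedback models that external regret does not.

\paragraph{}
Our starting point is the MVP algorithm of \citet{mvp} for conformal prediction. MVP gives each bucket of thresholds a signed coefficient, finds two neighboring buckets at which the sign changes, and plays them with probabilities inversely proportional to the sizes of their coefficients. The only feedback it uses is whether its threshold covered the label, and this bit is a subgradient of the pinball loss. We find one such sign change at every scale, each inside the previous one. The pair at each scale is weighted so that it cancels the first-order effect of the long-range swaps of the pair below it. The subgradients observed at the coarser pair are also exactly those needed to evaluate these swaps, so no separate exploration is required.

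\subsection{Additional Related Work}
Swap regret is closely tied to calibration and correlated equilibrium \citep{fv}, and \citet{bm} reduce it to external regret for finite action sets. \citet{fullswap} study it on convex sets, prove a bound of $\tilde O(T^{2/3})$ for Lipschitz losses on an interval, and ask whether convexity permits $\tilde O(\sqrt T)$. The closest work to ours is that of \citet{hsw}, who answer this question under full information with a polynomial time algorithm, and note a lower bound of $\Omega(\sqrt T)$. The idea of using buckets at all dyadic scales is theirs, as is the insight that a fine bucket is safe when the loss rises steeply enough on both sides of it. They choose among scales by a minimax argument, made efficient through multi-objective learning. Our contribution is an explicit way to couple the scales that needs only the subgradient at the played point.

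The sign-change rule of \citet{mvp} descends from the calibration algorithms of \citet{foster} and \citet{fh}, by way of \citet{multivalid}. \citet{rkr} show that, under smoothness assumptions, the threshold calibrated coverage of MVP is equivalent to low swap regret on the pinball loss. Letting each played value choose its own benchmark predictor is the swap agnostic learning objective of \citet{gkr}. In models where the outcome is revealed, \citet{okoroafor} gives fast rates for this objective with proper losses, and \citet{hlss} treat swap multicalibration for properties with Lipschitz identification functions.

Our analysis uses importance weighted estimates with an optimistic bias, as in \citet{exp3}, and a second-order correction, as in \citet{cms}. Our first lower bound makes the learner choose between predicting badly and accumulating noise in many buckets, a dilemma also used by \citet{clnr} for multicalibration. Our second adapts the early stopping and sidestepping arguments of \citet{qv}, with a randomized schedule in the manner of \citet{dagan}.

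\section{Preliminaries}
\subsection{Notation}
We write $[T]=\{1,\ldots,T\}$ and $(z)_+=\max(z,0)$. Let $\cX$ be a feature domain, let $\cG$ be a finite nonempty collection of subsets of $\cX$, and let $\cH$ be a finite, possibly empty, class of functions $h:\cX\to[0,1]$. We write $\overline{\cH}$ for $\cH$ together with all constant functions with values in $[0,1]$. Throughout, $N=|\cG|(|\cH|+4)$.

\subsection{Online Learning from Subgradients}
A \emph{learner} and an \emph{adversary} play for $T$ rounds. Round $t$ has three steps:
\begin{enumerate}
\item The adversary, who knows the entire past, picks features $x_t\in\cX$, a convex $1$-Lipschitz loss $\ell_t:[0,1]\to\mathbb R$, and subgradients $g_t:[0,1]\to[-1,1]$, so that $\ell_t(q)-\ell_t(z)\le g_t(q)(q-z)$ for all $q,z$. The learner sees only $x_t$.
\item The learner draws an action $q_t\in[0,1]$ using fresh randomness.
\item The learner observes a number $\hat g_t\in[-1,1]$ whose conditional mean, given everything so far, is $g_t(q_t)$.
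\end{enumerate}
Exact feedback, $\hat g_t=g_t(q_t)$, is a special case. We write $\E_t$ for expectation conditional on the past and on step 1 of round $t$.

\begin{example}
\label{ex:pinball}
Given a conformal score $s_t\in[0,1]$ and a coverage target $1-\delta$, the pinball loss is $\ell_t(q)=\delta(q-s_t)_++(1-\delta)(s_t-q)_+$. It has the subgradient $g_t(q)=\ind[s_t\le q]-(1-\delta)$, so the learner needs to know only whether she covered. If $s_t$ is demand and $q$ is inventory, this is the newsvendor loss, and she needs to know only whether demand was met.
\end{example}

\begin{definition}[Swap Regret]
The swap regret with respect to $\cG$ and $\cH$ is
\[
\Swap_T(\cG,\cH)=\sum_{q}\ \sup_{G\in\cG,\,h\in\overline{\cH}}\ \sum_{t:\,q_t=q,\ x_t\in G}\bigl(\ell_t(q)-\ell_t(h(x_t))\bigr),
\]
where $q$ ranges over the distinct values played. Ordinary swap regret, written $\Swap_T$, is the case $\cG=\{\cX\}$ and $\cH=\emptyset$, in which $N=4$.
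\end{definition}

\begin{remark}
The supremum is taken separately for each $q$. So a bound on $\Swap_T(\cG,\cH)$ also bounds the swap regret on the rounds of each group, simultaneously for all groups. The definition refers to realized actions, and any expectation is taken outside the suprema.
\end{remark}

\section{Our Algorithm and Analysis}
\label{sec:alg}
We begin with the substitute for linearization on which the algorithm is built. Fix an integer $K\ge0$ and let $\gamma=2^{-K}$.

\begin{definition}[Buckets]
A \emph{bucket of level $k\in\{0,\ldots,K\}$} is a pair $a=([u_a,v_a],q_a)$. Here $[u_a,v_a]$ is one of the $2^k$ dyadic subintervals of $[0,1]$ of length $r_a=2^{-k}$, and $q_a$ is its left endpoint, its midpoint, or its right endpoint. The learning rate of the bucket is $\eta_a=\gamma/(36r_a)$.
\end{definition}

To play bucket $a$ is to play the action $q_a$. Several buckets can share an action, and we keep separate records for them. There are $3\cdot2^k$ buckets of level $k$, so
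\begin{equation}
\label{eq:length}
\sum_a r_a=3(K+1).
\end{equation}

We split a swap from $q_a$ to a target $z\in[0,1]$ into the part inside $[u_a,v_a]$ and the overshoot to the left or right. Let $\bar z$ be the point of $[u_a,v_a]$ nearest to $z$, and set
\[
c_a(z)=q_a-\bar z,\qquad\lambda_a(z)=(u_a-z)_+,\qquad\rho_a(z)=(z-v_a)_+.
\]
Then $|c_a(z)|\le r_a$ and $|c_a(z)|+\lambda_a(z)+\rho_a(z)=|q_a-z|\le1$. Applying the subgradient inequality from $q_a$ to $\bar z$, and again from $\bar z$ to $z$, gives the following.

\begin{obs}
\label{obs:split}
For every bucket $a$, round $t$ and target $z$,
\[
\ell_t(q_a)-\ell_t(z)\le c_a(z)g_t(q_a)+\lambda_a(z)g_t(u_a)-\rho_a(z)g_t(v_a).
\]
\end{obs}

The right-hand side is continuous and piecewise linear in $z$, with breakpoints only at $u_a$ and $v_a$. So is its sum over any set of rounds. Such a sum is therefore maximized at one of four constants, which motivates the next definition.

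\begin{definition}[Deviations]
The deviations of bucket $a$ form the list $\cD_a=\cG\times(\cH\cup\{0,u_a,v_a,1\})$. We keep repetitions, so the list has length $N$. The target of $d=(G,h)$ in round $t$ is $z_t^{a,d}=h(x_t)$ if $x_t\in G$, and $z_t^{a,d}=q_a$ otherwise. We abbreviate $c_a(z_t^{a,d})$, $\lambda_a(z_t^{a,d})$ and $\rho_a(z_t^{a,d})$ as $c_t^{a,d}$, $\lambda_t^{a,d}$ and $\rho_t^{a,d}$.
\end{definition}

The algorithm keeps a score $V_t^{a,d}$ for each bucket and deviation, with $V_0^{a,d}=0$. In round $t$ the scores define a probability distribution $\mu_t^a(d)\propto\exp(\eta_aV_{t-1}^{a,d})$ on $\cD_a$, and three averages:
\[
C_t^a=\sum_d\mu_t^a(d)\,c_t^{a,d},\qquad L_t^a=\sum_d\mu_t^a(d)\,\lambda_t^{a,d},\qquad R_t^a=\sum_d\mu_t^a(d)\,\rho_t^{a,d}.
\]
The number $C_t^a$ plays the role of the signed coefficient in MVP. It is nonpositive when $q_a=u_a$ and nonnegative when $q_a=v_a$. Hence the three buckets of any interval contain a sign change, in either its left or its right half. Algorithm~\ref{alg:nsc} follows these sign changes down the dyadic tree, and then assigns weights on the way back up.

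\begin{algorithm}[ht]
\caption{NSC($K$)}
\label{alg:nsc}
\begin{algorithmic}
\FOR{$t=1,\ldots,T$}
\STATE Observe $x_t$ and set $I_0=[0,1]$.
\FOR{$k=0,\ldots,K$}
\STATE Let $a$ be the bucket formed by $I_k$ and its midpoint.
\STATE Let $I_{k+1}$ be the left half of $I_k$ if $C_t^a\ge0$, and the right half otherwise.
\STATE Set $a_k^-=(I_k,\min I_{k+1})$, $a_k^+=(I_k,\max I_{k+1})$ and $A_k=\{a_k^-,a_k^+\}$.
\ENDFOR
\STATE Set $w(a_K^-)=w(a_K^+)=1$. For $k=K,K-1,\ldots,1$, set
\[
w(a_{k-1}^-)=\frac{\sum_{a\in A_k}w(a)(L_t^a+\gamma)}{\bigl|C_t^{a_{k-1}^-}\bigr|+\gamma},\qquad
w(a_{k-1}^+)=\frac{\sum_{a\in A_k}w(a)(R_t^a+\gamma)}{\bigl|C_t^{a_{k-1}^+}\bigr|+\gamma}.
\]
\STATE Normalize $w$ to a distribution $p_t$ on $A_0\cup\cdots\cup A_K$.
\STATE Draw $b_t\sim p_t$, play $q_t=q_{b_t}$, and observe $\hat g_t$.
\STATE Set $V_t^{a,d}=V_{t-1}^{a,d}+e_t^{a,d}\,\hat g_t+12\eta_a(M_t^{a,d})^2$, with $e_t^{a,d}$ and $M_t^{a,d}$ from Definition~\ref{def:est}.
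\ENDFOR
\end{algorithmic}
\end{algorithm}

For $k\ge1$ and $a\in A_k$, the buckets $a_{k-1}^-$ and $a_{k-1}^+$ play the actions $u_a$ and $v_a$. These are the two points other than $q_a$ that appear in Observation~\ref{obs:split}, and the update takes advantage of this.

\begin{definition}[Update coefficients]
\label{def:est}
For $a\in A_k$ and $d\in\cD_a$, let
\[
e_t^{a,d}=\begin{cases}
c_t^{a,d}&\text{if }b_t=a,\\
\lambda_t^{a,d}\,p_t(a)/p_t(b_t)&\text{if }k\ge1\text{ and }b_t=a_{k-1}^-,\\
-\rho_t^{a,d}\,p_t(a)/p_t(b_t)&\text{if }k\ge1\text{ and }b_t=a_{k-1}^+.
\end{cases}
\]
In all other cases, and for all buckets outside the support of $p_t$, let $e_t^{a,d}=0$. Let $M_t^{a,d}=|q_a-z_t^{a,d}|$ if $b_t=a$, and $M_t^{a,d}=|e_t^{a,d}|$ otherwise.
\end{definition}

Note that $|e_t^{a,d}|\le M_t^{a,d}$ always. At most three buckets are updated in a round: the one played, and the pair one level below it. A round therefore takes $O(N(K+1))$ operations, counting an exponential or an evaluation of a group or predictor as one operation.

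\begin{theorem}
\label{thm:main}
Against any adversary, NSC (Algorithm~\ref{alg:nsc}) guarantees
\[
\E[\Swap_T(\cG,\cH)]\le\frac{216(K+1)\ln N}{\gamma}+8\gamma T.
\]
For any $\beta\in(0,1)$, with probability at least $1-\beta$, $\Swap_T(\cG,\cH)$ exceeds the right-hand side by at most $36\ln(2/\beta)/\gamma+7\sqrt{2T\ln(2/\beta)}$. For $T\ge2$, suitable choices of $K=O(\log T)$ give swap regret
\[
O\bigl(\sqrt{T\ln T\ln N}\bigr)\qquad\text{and}\qquad O\bigl(\sqrt{T(\ln T\ln N+\ln(1/\beta))}\bigr)
\]
in expectation and with probability $1-\beta$, respectively.
\end{theorem}

\begin{remark}
In Example~\ref{ex:pinball}, the theorem bounds the pinball swap regret on every group using one bit of feedback per round, with no smoothness assumption on the scores. This is a guarantee about loss. Turning it into a guarantee about coverage frequencies still requires smoothness.
\end{remark}

\begin{corollary}
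\label{cor:games}
Consider a game in which each of $n$ players picks an action in $[0,1]$, and has a cost that is convex and $1$-Lipschitz in her own action. Suppose that each player runs NSC, observing only a subgradient of her own cost at the realized profile. For $\varepsilon,\beta\in(0,1/2)$, after $O(\varepsilon^{-2}\log(n/(\varepsilon\beta)))$ rounds the empirical distribution of play is an $\varepsilon$-correlated equilibrium with probability at least $1-\beta$.
\end{corollary}

\subsection{Analysis}
Here we lay out the steps of the argument. Appendix~\ref{app:alg} contains the proofs.

\begin{definition}[Surrogate regret]
For a bucket $a$ and a deviation $d\in\cD_a$, let $U^{a,d}=\sum_{t=1}^TX_t^{a,d}$, where
\[
X_t^{a,d}=\ind[b_t=a]\bigl(c_t^{a,d}g_t(q_a)+\lambda_t^{a,d}g_t(u_a)-\rho_t^{a,d}g_t(v_a)\bigr).
\]
\end{definition}

Swap regret can only increase if buckets that share an action may deviate separately. Combining this with Observation~\ref{obs:split}, and with the reduction to four constants that follows it, we obtain:

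\begin{obs}
\label{obs:surrogate}
$\Swap_T(\cG,\cH)\le\sum_a\max_{d\in\cD_a}U^{a,d}$.
\end{obs}

The learner never observes $U^{a,d}$, since she does not see the endpoint subgradients in the same round as $g_t(q_a)$. We will bound the scores $V_T^{a,d}$, and then show that they do not underestimate $U^{a,d}$ by much.

The first step is the cancellation that comes from the sign changes. In MVP, the two terms of a pair cancel each other, which requires the expected subgradient to be nearly the same at the two points. Here each term cancels against the overshoots of the next level. Those involve the subgradient at the \emph{same} point, so no smoothness is needed.

\begin{lemma}
\label{lem:cancel}
In every round,
\[
\sum_ap_t(a)\bigl(C_t^ag_t(q_a)+L_t^ag_t(u_a)-R_t^ag_t(v_a)\bigr)\le3\gamma.
\]
\end{lemma}

The same weights control the variance. When a bucket favors long swaps, $L_t^a$ or $R_t^a$ is large, and the algorithm then plays the relevant endpoint much more often than the bucket itself. As a result, the second moment at level $k$ is only $O(2^{-k})$ times the probability of levels $k$ and $k-1$. This is why fine buckets can afford large learning rates.

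\begin{lemma}
\label{lem:moments}
In every round:
\begin{enumerate}
\item[(i)] $\eta_aM_t^{a,d}\le1/12$ for all $a$ and $d$;
\item[(ii)] $\sum_{a,d}\mu_t^a(d)M_t^{a,d}\le3$;
\item[(iii)] $\E_t\bigl[\sum_{a,d}\mu_t^a(d)\,\eta_a(M_t^{a,d})^2\bigr]\le10\gamma/36$.
\end{enumerate}
\end{lemma}

These two lemmas feed into an exponential potential for each bucket.

\begin{lemma}
\label{lem:potential}
Let $Z_t=\sum_{a,d}\mu_t^a(d)\bigl(e_t^{a,d}\hat g_t+16\eta_a(M_t^{a,d})^2\bigr)$. Then $|Z_t|\le7$, $\E_t[Z_t]\le8\gamma$, and
\[
\sum_a\max_dV_T^{a,d}\le\sum_a\frac{\ln N}{\eta_a}+\sum_{t=1}^TZ_t.
\]
\end{lemma}

Finally we compare the scores with the surrogate regrets. A union bound over buckets would lose a logarithm, so we treat all buckets jointly.

\begin{lemma}
\label{lem:estimate}
Let $\xi_a=\eta_a\max_d(U^{a,d}-V_T^{a,d})$ and $\Xi=\sum_ar_a(\xi_a-\ln N)$. Then $\E[\exp(\Xi)]\le1$.
\end{lemma}

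Each round thus costs $O(\gamma)$, and each bucket costs $O(\ln N/\eta_a)$ once. By \eqref{eq:length}, the buckets together cost $O((K+1)\ln N/\gamma)$, which gives Theorem~\ref{thm:main}.

\section{Lower Bounds}
\label{sec:lower}
This section shows two limits on improving Theorem~\ref{thm:main}. In Section~\ref{sec:large} we give the learner more feedback, and find that for large benchmark classes the rate does not improve. In Section~\ref{sec:bandit} we give her loss values instead of subgradients, and find that it gets polynomially worse. The proofs are in Appendix~\ref{app:lower}.

\subsection{Large Benchmark Classes}
\label{sec:large}
External regret to $n$ predictors is $O(\sqrt{T\log n})$, so one might suspect that the extra $\sqrt{\log T}$ in Theorem~\ref{thm:main} is always removable. It is not.

\begin{theorem}
\label{thm:large}
There is a constant $c>0$ such that the following holds for all sufficiently large $T$ and all $n$ with $T\le n\le e^{\sqrt T}$. Let $\cX=[0,1]^n$, and let $\cH$ consist of the $n$ coordinate functions. There is an adversary against which every learner, even one who sees all of $\ell_t$ after round $t$, has
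\[
\E[\Swap_T(\{\cX\},\cH)]\ge c\sqrt{T\ln T\ln n}.
\]
\end{theorem}

The adversary uses $\Theta(\log T)$ scales. At each scale it moves a noisy V-shaped loss through the cells of a grid. A learner who does not follow the vertex has regret to the predictor that does. A learner who follows it must use a separate action in each cell, and some predictor then profits from the noise seen by that action. The scales contribute equally, and their contributions add up.

\subsection{Bandit Feedback}
\label{sec:bandit}
\begin{theorem}
\label{thm:bandit}
Suppose that the learner observes only $\ell_t(q_t)$ in round $t$. There is a constant $c>0$ such that, for all sufficiently large $T$, some adversary using convex $1$-Lipschitz losses $\ell_t:[0,1]\to[0,1]$ forces $\E[\Swap_T]\ge cT^{27/52}$ against every learner.
\end{theorem}

Here the adversary plays in blocks. In each block the minimizer lies in a new narrow cell, and noisy loss values do not reveal its exact position. The learner's actions in that cell therefore accumulate a nonzero total slope. She could cancel it later, by reusing those actions once the minimizer has moved to the appropriate side. The cells are scheduled so that, often enough, it never does.

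\begin{remark}
Two gaps remain. For ordinary swap regret, a factor $\sqrt{\log T}$ separates Theorem~\ref{thm:main} from the lower bound $\Omega(\sqrt T)$, and Theorem~\ref{thm:large} does not apply. For bandit feedback we show that the exponent exceeds $1/2$, but we do not determine it.
\end{remark}

\appendix
\section{Omitted Proofs from Section~\ref{sec:alg}}
\label{app:alg}
When the round is fixed we drop the subscript $t$, and write $P_k=p(a_k^-)+p(a_k^+)$, so that $\sum_{k=0}^KP_k=1$. We first record some consequences of the definitions.

The search ensures that $C^{a_k^-}\le0\le C^{a_k^+}$ for all $k$. All weights $w$ are positive, and for $k\ge1$,
\begin{equation}
\label{eq:balance}
\begin{aligned}
\sum_{a\in A_k}p(a)(L^a+\gamma)&=p(a_{k-1}^-)\bigl(|C^{a_{k-1}^-}|+\gamma\bigr),\\
\sum_{a\in A_k}p(a)(R^a+\gamma)&=p(a_{k-1}^+)\bigl(|C^{a_{k-1}^+}|+\gamma\bigr).
\end{aligned}
\end{equation}
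Since $|C^{a_{k-1}^\pm}|\le2\cdot2^{-k}$ and $\gamma\le2^{-k}$, it follows that
\begin{equation}
\label{eq:ratio}
\sum_{a\in A_k}\frac{p(a)}{p(a_{k-1}^-)}(L^a+\gamma)\le3\cdot2^{-k},\qquad
\sum_{a\in A_k}\frac{p(a)}{p(a_{k-1}^+)}(R^a+\gamma)\le3\cdot2^{-k}.
\end{equation}
For a bucket of level $0$ we have $\lambda^{a,d}=\rho^{a,d}=0$. For $a\in A_k$ with $k\ge1$, the buckets $a_{k-1}^-$ and $a_{k-1}^+$ play $u_a$ and $v_a$. Summing over the cases of Definition~\ref{def:est} therefore gives, for all $a$ and $d$,
\begin{equation}
\label{eq:unbiased}
\E_t[e^{a,d}\hat g]=p(a)\bigl(c^{a,d}g(q_a)+\lambda^{a,d}g(u_a)-\rho^{a,d}g(v_a)\bigr)=\E_t[X^{a,d}].
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:cancel}]
The $L$ and $R$ terms of level $0$ vanish. For each $k\ge1$, group the $L$ and $R$ terms of level $k$ with the $C$ terms of level $k-1$. These involve $g$ only at the endpoints of $I_k$. By \eqref{eq:balance} and the signs of $C^{a_{k-1}^\pm}$, the coefficients of $g(\min I_k)$ and $g(\max I_k)$ in this group are, respectively,
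\begin{align*}
p(a_{k-1}^-)C^{a_{k-1}^-}+\sum_{a\in A_k}p(a)L^a&=\gamma\bigl(p(a_{k-1}^-)-P_k\bigr),\\
p(a_{k-1}^+)C^{a_{k-1}^+}-\sum_{a\in A_k}p(a)R^a&=\gamma\bigl(P_k-p(a_{k-1}^+)\bigr).
\end{align*}
As $|g|\le1$, the group contributes at most $\gamma(P_{k-1}+2P_k)$. Only the $C$ terms of level $K$ remain. They contribute at most $\gamma P_K$, because $|C^a|\le r_a=\gamma$ at that level. The total is at most $\gamma\sum_{k=0}^KP_k+2\gamma\sum_{k=1}^KP_k\le3\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
(i) If $b=a$, then $M^{a,d}\le1$ and $\eta_a\le1/36$. In the other two nonzero cases, \eqref{eq:ratio} gives $M^{a,d}\le p(a)/p(b)\le3r_a/\gamma=1/(12\eta_a)$.

(ii) The played bucket contributes at most $1$. If $b=a_{k-1}^-$ with $k\le K$, then the buckets of $A_k$ contribute $\sum_{a\in A_k}p(a)L^a/p(b)\le3/2$ by \eqref{eq:ratio}. The case $b=a_{k-1}^+$ is symmetric, and no other bucket contributes.

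(iii) We have $(q_a-z^{a,d})^2\le|q_a-z^{a,d}|\le r_a+\lambda^{a,d}+\rho^{a,d}$, and also $(\lambda^{a,d})^2\le\lambda^{a,d}$ and $(\rho^{a,d})^2\le\rho^{a,d}$. So for $a\in A_k$ with $k\ge1$,
\begin{align*}
\E_t\Bigl[\sum_d\mu^a(d)(M^{a,d})^2\Bigr]&\le p(a)(r_a+L^a+R^a)+\frac{p(a)^2}{p(a_{k-1}^-)}L^a+\frac{p(a)^2}{p(a_{k-1}^+)}R^a\\
&\le p(a)(7\cdot2^{-k}+L^a+R^a),
\end{align*}
where the second step uses \eqref{eq:ratio}. Using \eqref{eq:ratio} again, $\sum_{a\in A_k}p(a)(L^a+R^a)\le3\cdot2^{-k}P_{k-1}$. After multiplying by $\eta_a=2^k\gamma/36$, level $k$ contributes at most $(7P_k+3P_{k-1})\gamma/36$. Level $0$ contributes at most $P_0\gamma/36$. Summing over levels gives at most $10\gamma/36$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
Parts (i) and (ii) of Lemma~\ref{lem:moments} give $|Z_t|\le(1+16/12)\cdot3=7$. Equation~\eqref{eq:unbiased}, Lemma~\ref{lem:cancel} and part (iii) give $\E_t[Z_t]\le3\gamma+160\gamma/36\le8\gamma$.

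Now fix $a$, and let $\Phi_t=\sum_d\exp(\eta_aV_t^{a,d})$, so that $\Phi_0=N$. Let $Y^d=V_t^{a,d}-V_{t-1}^{a,d}$. By part (i), $|Y^d|\le2M_t^{a,d}$ and $|\eta_aY^d|\le1/6$. Using $\exp(x)\le1+x+x^2$ for $x\le1$, and then $\ln(1+x)\le x$,
\[
\frac1{\eta_a}\ln\frac{\Phi_t}{\Phi_{t-1}}\le\sum_d\mu_t^a(d)\bigl(Y^d+\eta_a(Y^d)^2\bigr)\le\sum_d\mu_t^a(d)\bigl(e_t^{a,d}\hat g_t+16\eta_a(M_t^{a,d})^2\bigr).
\]
Sum this over $t$, use $\max_dV_T^{a,d}\le\ln(\Phi_T)/\eta_a$, and then sum over $a$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:estimate}]
Fix a set $S$ of buckets, and a deviation $d_a$ for each $a\in S$. Let
\[
W_t=\sum_{a\in S}\eta_a\bigl(X_t^{a,d_a}-e_t^{a,d_a}\hat g_t\bigr).
\]
By \eqref{eq:unbiased}, $\E_t[W_t]=0$. Since $|X_t^{a,d}|\le M_t^{a,d}$, the term of bucket $a$ has absolute value at most $2\eta_aM_t^{a,d_a}\le1/6$. At most three terms are nonzero. Hence $|W_t|\le1/2$, and by Cauchy--Schwarz, $W_t^2\le12\sum_{a\in S}(\eta_aM_t^{a,d_a})^2$. Because $\exp(x-x^2)\le1+x$ for $x\ge-1/2$,
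\[
\E_t\Bigl[\exp\Bigl(W_t-12\sum_{a\in S}(\eta_aM_t^{a,d_a})^2\Bigr)\Bigr]\le\E_t[1+W_t]=1.
\]
The exponents sum over $t$ to $\sum_{a\in S}\eta_a(U^{a,d_a}-V_T^{a,d_a})$. So, writing $F^{a,d}=\exp(\eta_a(U^{a,d}-V_T^{a,d}))$, the tower property gives
\begin{equation}
\label{eq:product}
\E\Bigl[\prod_{a\in S}F^{a,d_a}\Bigr]\le1.
\end{equation}
Next, $\exp(\xi_a-\ln N)\le\frac1N\sum_dF^{a,d}$. By concavity, $x^r\le1-r+rx$ for $x\ge0$ and $r\in(0,1]$. Therefore
\[
\exp(\Xi)\le\prod_a\Bigl(1-r_a+\frac{r_a}N\sum_dF^{a,d}\Bigr).
\]
When expanded, the right-hand side is a convex combination, with deterministic coefficients, of the products in \eqref{eq:product}. Its expectation is thus at most $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Observation~\ref{obs:surrogate}, Lemma~\ref{lem:potential} and \eqref{eq:length},
\begin{align*}
\Swap_T(\cG,\cH)&\le\sum_a\Bigl(\frac{\xi_a}{\eta_a}+\max_dV_T^{a,d}\Bigr)\\
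&\le\frac{36}\gamma\sum_ar_a(\xi_a+\ln N)+\sum_tZ_t\\
&=\frac{36}{\gamma}\,\Xi+\frac{216(K+1)\ln N}\gamma+\sum_tZ_t.
\end{align*}
Lemma~\ref{lem:estimate} and Jensen's inequality give $\E[\Xi]\le0$, and Lemma~\ref{lem:potential} gives $\E[\sum_tZ_t]\le8\gamma T$. This proves the bound in expectation.

By Markov's inequality, $\Xi\le\ln(2/\beta)$ with probability at least $1-\beta/2$. Each $Z_t$ lies in $[-7,7]$, so by the Azuma--Hoeffding inequality, $\sum_tZ_t\le8\gamma T+7\sqrt{2T\ln(2/\beta)}$ with probability at least $1-\beta/2$. This proves the high probability bound.

To choose $K$, let $\Lambda=\ln T\ln N$ for the first bound and $\Lambda=\ln T\ln N+\ln(2/\beta)$ for the second. If $\Lambda>T$, take $K=0$ and use $\Swap_T(\cG,\cH)\le T\le\sqrt{T\Lambda}$. Otherwise take $K=\lfloor\frac12\log_2(T/\Lambda)\rfloor$. Then $K+1=O(\ln T)$ and $\sqrt{\Lambda/T}\le\gamma\le2\sqrt{\Lambda/T}$, so every term is $O(\sqrt{T\Lambda})$.
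\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:games}]
Given the past, the players draw their actions independently. Each player can therefore regard the draws of the others as the adversary's move. Apply Theorem~\ref{thm:main} to each player with $N=4$ and failure probability $\beta/n$. With probability at least $1-\beta$, no player can lower her average cost by more than $O(\sqrt{\ln(nT/\beta)/T})$ by applying a map $[0,1]\to[0,1]$ to her actions. This is at most $\varepsilon$ for the stated number of rounds.
\end{proof}

\section{Omitted Proofs from Section~\ref{sec:lower}}
\label{app:lower}
The notation in each subsection is local to it. In both constructions, any rounds left over at the end have the zero loss.

\subsection{Proof of Theorem~\ref{thm:large}}
Set
\[
J=\Bigl\lfloor\frac{\ln T}{1000}\Bigr\rfloor,\qquad D=\Bigl\lfloor\frac{\ln n}2\Bigr\rfloor,\qquad\nu=\Bigl\lfloor\frac T{JD\,16^J}\Bigr\rfloor,\qquad m_k=\nu\,4^{2J-k}.
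\]
For large $T$, the assumptions on $n$ give $J\ge1$, $\nu\ge1$ and $D\ge384J$. In particular,
\begin{equation}
\label{eq:count}
2J4^J\le8^J\le\exp(D/128).
\end{equation}

\paragraph{The losses.}
There is one phase for each $k\in\{J+1,\ldots,2J\}$. Phase $k$ splits $[1/4,3/4)$ into $2^k$ equal half-open \emph{cells}, and devotes $D2^km_k$ consecutive rounds to each. In such a round, with $y_t$ the center of the cell and $\varepsilon_t$ a fresh uniform sign, the loss is
\[
\ell_t(z)=\frac{|z-y_t|}{8\sqrt{m_k}}+\frac{\varepsilon_tz}2.
\]
It is convex and $1$-Lipschitz. The phases take $T_0=JD\nu16^J$ rounds in total, and $T/2\le T_0\le T$.

\paragraph{The predictors.}
Call the $4^J$ cells of phase $2J$ \emph{atoms}. For a phase $k$ and an atom $Q$, a \emph{visit} to $(k,Q)$ is a round of phase $k$ in which $q_t\in Q$. Divide the first $Dm_k$ visits into $D$ consecutive \emph{windows} of $m_k$ visits each.

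For each $\sigma\in\{-1,0,1\}^D$ we define a predictor $h_{k,Q,\sigma}$. It predicts $y_t-\sigma_i/4$ if round $t$ is in phase $k$ and a visit to $(k,Q)$ in this round would fall in window $i$. Otherwise it predicts $y_t$. These predictions lie in $[0,1]$ and are determined before round $t$. By \eqref{eq:count} there are $J4^J3^D\le\exp(2D)\le n$ predictors, so the adversary can write their predictions into the coordinates of $x_t$.

\paragraph{The noise.}
Fix $(k,Q)$ and list the signs $\varepsilon_t$ of its first $Dm_k$ visits. If there are fewer visits, pad the list with fresh signs. Whether round $t$ is a visit is decided independently of $\varepsilon_t$, so the list consists of independent uniform signs.

Call a window \emph{good} if the sum $S$ of its signs satisfies $|S|\ge\sqrt{m_k}/2$. Since $\E[S^2]=m_k$ and $\E[S^4]\le3m_k^2$, the Paley--Zygmund inequality shows that each window is good with probability at least $3/16$. By Hoeffding's inequality, fewer than $D/8$ windows are good with probability at most $\exp(-D/128)$. Let $\cE$ be the event that every pair $(k,Q)$ has at least $D/8$ good windows. By \eqref{eq:count}, $\Pr[\cE]\ge1/2$.

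Suppose that $\cE$ holds and that $(k,Q)$ has at least $Dm_k$ visits. Take $\sigma_i$ to be the sign of $S$ on good windows, and $0$ on the others. On a good window, predicting $y_t-\sigma_i/4$ instead of $y_t$ saves $|S|/8-\sqrt{m_k}/32\ge\sqrt{m_k}/32$. Hence
\begin{equation}
\label{eq:gain}
\sum_{t\le T_0:\,q_t\in Q}\bigl(\ell_t(y_t)-\ell_t(h_{k,Q,\sigma}(x_t))\bigr)\ge\frac{D\sqrt{m_k}}{256}.
\end{equation}

\paragraph{Adding up the cells.}
Call a cell of phase $k$ \emph{tracked} if the learner plays inside it in at least half of the rounds devoted to it. Write
\[
\sum_{t\le T_0}\bigl(\ell_t(q_t)-\ell_t(y_t)\bigr)=W+\sum_{t\le T_0}\frac{\varepsilon_t(q_t-y_t)}2,
\]
where $W$ is the sum of the nonnegative terms $|q_t-y_t|/(8\sqrt{m_k})$. The last sum has mean zero. A cell of phase $k$ has half-width $2^{-k-2}$, so an untracked cell contributes to $W$ at least
\[
\frac{D2^km_k}2\cdot\frac{2^{-k-2}}{8\sqrt{m_k}}=\frac{D\sqrt{m_k}}{64}.
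\]
A tracked cell contains $2^{2J-k}$ atoms, so one of them has at least $Dm_k2^{2k-2J-1}\ge Dm_k$ visits in phase $k$. Let the cell \emph{mark} one such atom.

We now assign a predictor to each action. On $\cE$, the actions in a marked atom use the predictor from \eqref{eq:gain} for the smallest $k$ that marked the atom. All other actions use a predictor with $\sigma=0$, which always predicts $y_t$. Outside $\cE$, all actions do so.

An atom is marked at most once per phase, and $\sqrt{m_k}$ halves from each phase to the next. So the bound \eqref{eq:gain} for the smallest $k$ is at least half the sum of the bounds over all phases that marked the atom. Thus on $\cE$ each tracked cell adds at least $D\sqrt{m_k}/512$ to the regret, on top of the regret to $y_t$. Counting both kinds of cells,
\[
\E[\Swap_T(\{\cX\},\cH)]\ge\Pr[\cE]\sum_{k=J+1}^{2J}\frac{2^kD\sqrt{m_k}}{512}\ge\frac{JD\sqrt\nu\,4^J}{1024}=\frac{\sqrt{JDT_0}}{1024}.
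\]
This is $\Omega(\sqrt{T\ln T\ln n})$. \qed

\subsection{Proof of Theorem~\ref{thm:bandit}}
Let $\kappa\ge1$ be the largest integer with $2^{52\kappa-2}\le T$, and set
\[
B=16^\kappa,\qquad n=2^{16\kappa},\qquad m=n^2B^4/4.
\]
The adversary plays $B$ blocks of $m$ rounds each, for a total of $2^{52\kappa-2}$ rounds. The \emph{cells} are the intervals $[i/n,(i+1)/n)$ for $0\le i<n$. Our adversary sees only the learner's actions, so by conditioning on her coins we may assume that she is deterministic.

The schedule of cells is a randomized version of the nested binary search of \citet{qv}.

\begin{lemma}
\label{lem:schedule}
There is a random sequence of distinct cells $Q_1,\ldots,Q_B$ with the following property. For each $b$, conditional on $Q_1,\ldots,Q_b$, all later cells lie to the left of $Q_b$ with probability at least $2^{-\kappa}$. The same holds with right in place of left.
\end{lemma}
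\begin{proof}
Index the blocks by $j\in[16]^\kappa$ in lexicographic order. For each string $\tau$ over $[16]$ of length less than $\kappa$, draw independent fair bits $\omega_1^\tau,\ldots,\omega_{16}^\tau$. The index of the cell of block $j$ has $\kappa$ digits in base $2^{16}$, most significant first. Its $i$th digit is the $16$-bit string
\[
\omega_1^\tau\cdots\omega_{j_i-1}^\tau\,1\,0\cdots0,\qquad\text{where }\tau=(j_1,\ldots,j_{i-1}).
\]
Suppose that a later block $j'$ first differs from $j$ in coordinate $i$. The two cells agree in their first $i-1$ digits. The $i$th digit for $j'$ is strictly smaller if $\omega_{j_i}^\tau=0$, and strictly larger if $\omega_{j_i}^\tau=1$. So the cells are distinct.

The $\kappa$ bits $\omega_{j_i}^{(j_1,\ldots,j_{i-1})}$ are not used by block $j$ or by any earlier block. If they are all $0$, every later cell is to the left. If they are all $1$, every later cell is to the right.
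\end{proof}

\paragraph{The losses.}
For a cell with center $y$, use the coordinate $\theta=4n(q-y)$, in which the cell is $[-2,2)$. Define
\begin{gather*}
\phi(\theta)=\Bigl(\frac1B-|\theta|\Bigr)_+-\Bigl(\frac1B-\Bigl|\theta-\frac2B\Bigr|\Bigr)_+,\\
g^\pm(q)=\max(-1,\min(1,\theta))\pm\phi(\theta),\qquad f^\pm(q)=\int_0^qg^\pm(z)\,dz.
\end{gather*}
The function $\phi$ is $1$-Lipschitz and is supported on $[-1/B,3/B]\subseteq[-1,1]$. It consists of a positive triangle followed by a negative one, each of area $B^{-2}$. Consequently:
\begin{enumerate}
\item[(a)] Each $g^\pm$ is nondecreasing and $8n$-Lipschitz in $q$. It equals $-1$ for $\theta\le-1$ and $+1$ for $\theta\ge1$.
\item[(b)] $|g^+(q)|+|g^-(q)|\ge\min(1,|\theta|)+|\phi(\theta)|\ge1/B$ for all $q$.
\item[(c)] $|f^+(q)-f^-(q)|\le1/(2nB^2)=1/(4\sqrt m)$ for all $q$.
\end{enumerate}
In each round the adversary picks $f_t\in\{0,f^+,f^-\}$ and plays $\ell_t=(f_t+\zeta_t+2)/4$. The $\zeta_t$ are independent, with density $\psi(z)=\cos^2(\pi z/2)$ on $[-1,1]$. These losses are convex and $1$-Lipschitz, and take values in $[0,1]$. The swap regret for $(\ell_t)$ is a quarter of that for $(f_t)$, so we bound the latter.

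\paragraph{The adversary.}
At any time, let $S(q)$ be the sum of $f_t'(q)$ over the past rounds with $q_t=q$. Write $\|S\|=\sum_q|S(q)|$ and $\|S\|_Q=\sum_{q\in Q}|S(q)|$. The adversary draws the cells as in Lemma~\ref{lem:schedule}. At the start of block $b$ it checks whether
\begin{equation}
\label{eq:stop}
\|S\|\ge\frac m4\qquad\text{or}\qquad\|S\|_{Q_b}\ge\frac m{8B}.
\end{equation}
If so, it uses $f_t=0$ throughout the block. If not, it draws a fresh uniform sign $s$, and uses the function $f^s$ of cell $Q_b$ throughout the block.

\begin{lemma}
\label{lem:block}
For each $b$, condition \eqref{eq:stop} holds at the end of block $b$ with probability at least $1/4$.
\end{lemma}
\begin{proof}
Condition on $Q_b$ and on the history before the block. We may assume that \eqref{eq:stop} fails at the start, since otherwise $S$ does not change. Let $P^+$ and $P^-$ be the laws of the observations in the block under the two signs.

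The function $\sqrt\psi$ is absolutely continuous on $\mathbb R$, and its derivative has squared $L^2$ norm $\pi^2/4$. So for any shift $\Delta$,
\[
\int\sqrt{\psi(z)\psi(z-\Delta)}\,dz=1-\frac12\int\bigl(\sqrt{\psi(z)}-\sqrt{\psi(z-\Delta)}\bigr)^2dz\ge1-\frac{\pi^2\Delta^2}8.
\]
Using (c) and integrating out the $m$ observations from last to first, the Hellinger affinity $\alpha$ of $P^+$ and $P^-$ is at least $(1-\pi^2/(128m))^m\ge1-\pi^2/128$. Their total variation distance is then at most $\sqrt{2(1-\alpha)}\le\pi/8<1/2$.

Let $E^\pm$ be the event that, within the block, either at least $m/2$ actions fall outside $Q_b$, or $\sum_{t:q_t\in Q_b}|g^\pm(q_t)|\ge m/(4B)$. Both events are determined by the observations, and by (b) at least one of them always occurs. Hence $P^+(E^+)+P^-(E^-)\ge1/2$, so $E^s$ occurs with probability at least $1/4$.

During the block, all increments of a given $S(q)$ have the same sign, and those outside $Q_b$ have absolute value $1$. So on $E^s$, the change in $S$ has norm at least $m/2$ overall, or at least $m/(4B)$ within $Q_b$. Since \eqref{eq:stop} failed at the start, the triangle inequality shows that it holds at the end.
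\end{proof}

\paragraph{From slopes to swap regret.}
Let $S_T$ be the final value of $S$, and let $\epsilon=1/(128nB)$. For an action $q$ with $S_T(q)\ne0$, consider the swap to $q'=q-\epsilon\,\mathrm{sign}(S_T(q))$. By (a), $S_T(q)>0$ implies $q>1/(4n)$, and $S_T(q)<0$ implies $q<1-1/(4n)$. So $q'\in[0,1]$.

If $q$ is outside the cell of the current block, then $f_t$ is linear between $q$ and $q'$. If it is inside, then by (a) the linear approximation of $f_t$ at $q$ errs at $q'$ by at most $4n\epsilon^2=\epsilon/(32B)$. Let $k(q)$ count the rounds in which $q$ was played while inside the current cell. The contribution of $q$ to the swap regret is always nonnegative, and it is at least
\begin{equation}
\label{eq:shift}
\epsilon\Bigl(|S_T(q)|-\frac{k(q)}{32B}\Bigr).
\end{equation}
We have $\sum_qk(q)\le Bm$. Since the cells are distinct, we also have $\sum_{q\in Q_b}k(q)\le m$ for each $b$. Let $H$ be the event that $\|S_T\|\ge m/4$.

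\paragraph{Case (i) $\Pr[H]\ge1/8$:}
On $H$, summing \eqref{eq:shift} over all actions gives swap regret at least $\epsilon(m/4-m/32)\ge\epsilon m/8$. The expected swap regret is thus at least $\epsilon m/64$.

\paragraph{Case (ii) $\Pr[H]<1/8$:}
If $\|S\|\ge m/4$ at the end of some block, then $S$ never changes again and $H$ occurs. So by Lemma~\ref{lem:block}, for each $b$, with probability at least $1/8$ we have $\|S\|_{Q_b}\ge m/(8B)$ at the end of block $b$. In that event, either the positive or the negative entries of $S$ in $Q_b$ have total size at least $m/(16B)$.

If all later cells lie to the left of $Q_b$, then by (a) no entry in $Q_b$ ever decreases. If they all lie to the right, no entry in $Q_b$ ever increases. The history through block $b$ depends on the schedule only through $Q_1,\ldots,Q_b$. Lemma~\ref{lem:schedule} therefore gives
\[
\Pr\Bigl[\|S_T\|_{Q_b}\ge\frac m{16B}\Bigr]\ge\frac{2^{-\kappa}}8.
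\]
When this happens, \eqref{eq:shift} shows that the actions in $Q_b$ contribute at least $\epsilon m/(32B)$. Summing over the $B$ disjoint cells, the expected swap regret is at least $2^{-\kappa}\epsilon m/256$.

\medskip
Since $\epsilon m=2^{28\kappa-9}$, in both cases the expected swap regret for $(f_t)$ is at least $2^{27\kappa-17}$. By the choice of $\kappa$ we have $T<2^{52\kappa+50}$, so $\E[\Swap_T]\ge2^{27\kappa-19}=\Omega(T^{27/52})$. \qed

\end{document}
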